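# How High-Dimensional Noise Steers Hartigan's $k$-Means Algorithm to Any Number of Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

With three or more clusters, the $k$-means loss has bad local minima, and recovery guarantees for local search rely on informed seeding or on surplus centers. We prove that in high-dimensional, high-noise settings, Hartigan's algorithm needs neither. Clusters are added one at a time, each seeded by a uniformly random sample. For every fixed number $K$ of Gaussian classes with random centers and generic, nearly equal proportions, this procedure recovers the classes exactly, down to within a logarithmic factor of the information-theoretic threshold. The noise causes this success: when the classes are much better separated, the success probability of the same procedure falls to at most $K!/K^{K-1}+o(1)$.

## 1. Introduction

The two classical heuristics for $k$-means are Lloyd's algorithm, which reassigns all samples at once, and Hartigan's algorithm (Hartigan, 1975), which moves one sample at a time. Lederman et al. (2026) showed that they behave very differently on high-dimensional mixtures of two Gaussians. At high noise, almost every partition is a fixed point of Lloyd's algorithm. Hartigan's algorithm has no incorrect fixed point once the dimension is large enough. They left the case $K>2$ open, and asked whether Hartigan's algorithm has recovery guarantees like those of semidefinite programming (SDP).

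For $K\ge3$ there is a new obstacle. A partition can merge two classes and split a third, and such partitions can be fixed points however well the classes are separated. A guarantee must therefore explain why the dynamics avoid them.

We show that high-dimensional noise provides the explanation. A small cluster has a noisy centroid, so it attracts samples of every class and forgets its seed. It attracts most easily the samples that are poorly served by their current cluster. As it grows, it drifts to a cluster that contains several classes, and splits it.

### 1.1 Main Results

We study the *incremental* form of Hartigan's algorithm. It starts with a single cluster. It then repeats $K-1$ times: move a uniformly random sample into a new cluster, and run Hartigan's algorithm to convergence. The precise statements are Corollary 3.7 and Theorem 3.8.

**Theorem 1.1 (Informal: noise makes random seeds sufficient).** *Fix $K$. Consider $n\to\infty$ samples from a $K$-component Gaussian mixture in $\mathbb R^d$, with $d\ge n\log^6n$, centers drawn from $\mathcal N(0,\tau^2I_d)$, and noise covariance $\sigma^2I_d$. Let $s=d\tau^2/\sigma^2$, so that the squared distance between centers is about $2s\sigma^2$. The probability that the incremental algorithm returns the true partition behaves as follows.*

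1. *If $\sqrt{d/n}\,\log n\ll s\ll\sqrt d$, it is arbitrarily close to one when the class proportions are a sufficiently small random perturbation of equal proportions.*
2. *If $n^{-\gamma_K/2}\sqrt d\le s\ll\sqrt d$, for a constant $\gamma_K>0$, it tends to one for equal proportions.*
3. *If $s\gg\sqrt{d\log n}$, it is at most $K!/K^{K-1}+o(1)$, and this limit is attained for equal proportions.*

For equal class sizes in these dimensions, the threshold for exact recovery is $s\asymp\sqrt{(d/n)\log n}$, and the SDP attains it (X. Chen and Yang, 2021). The lower end of the window in part 1 exceeds this threshold by a factor $\sqrt{\log n}$. The algorithm uses $O(K^2nd\log n)$ operations and has no tuning parameter.

Success is not monotone in the separation. For $K=10$, the limit in part 3 is about $0.0036$. The algorithm becomes reliable when $s\ll\sqrt d$, which is where the distance between two samples stops revealing whether they share a class.

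### 1.2 Prior Art

Telgarsky and Vattani (2010) and Slonim et al. (2013) compared the fixed points of Lloyd's and Hartigan's algorithms. The closest work to ours is that of Lederman et al. (2026), whose model we use. Their guarantee concerns $K=2$ and lies in the regime of part 3. Balanov et al. (2026) carry Hartigan's update over to EM.

Jin et al. (2016) exhibited bad local optima for $K\ge3$, and mixtures on which randomly initialized EM succeeds with probability exponentially small in $K$. Qian et al. (2020) described the merge-and-split structure of local minima of $k$-means. Known remedies include spectral initialization (Lu and Zhou, 2016), explicit split and merge steps (Hong et al., 2022), and surplus centers (Dasgupta and Schulman, 2007; Zhou et al., 2025). The last two guarantees need separations of order $d^{1/4}$ and $d^{1/2}$ respectively; see Zhang et al. (2026) for a lower bound. Sharp thresholds are attained by spectral and SDP methods (Ndaoud, 2022; X. Chen and Yang, 2021; J. Chen and Yang, 2026).

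Adding clusters one at a time is an old idea, best known as global $k$-means (Likas et al., 2003), which tries every sample as the next seed. To our knowledge, ours is the first high-probability recovery guarantee for $K\ge3$ for a single run of $k$-means local search with $K$ clusters and seeds chosen without looking at the data. The proofs use standard methods for reinforced processes and their differential equation limits (Pemantle, 2007; Darling and Norris, 2008).

## 2. Preliminaries

Throughout, $K\ge2$ is fixed, $n\to\infty$ and $L=\log n$. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^K$, $e_a$ for its basis vectors, and $u_S$ for the uniform probability vector on $S\subseteq[K]$. The standard normal density, distribution function and tail are $\phi$, $\Phi$ and $\bar\Phi$. The hazard rate $h=\phi/\bar\Phi$ satisfies $0<h'<1$ and $t_+\le h(t)\le t_++1$.

### 2.1 The Observational Model

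**Model 2.1.** The samples are $x_i=\mu_{z_i}+\xi_i$ for $i\in[n]$, with the following independent ingredients.

- (a) The centers $\mu_1,\dots,\mu_K$ are i.i.d. $\mathcal N(0,\tau^2I_d)$.
- (b) The noise vectors $\xi_i$ are i.i.d. $\mathcal N(0,\sigma^2I_d)$.
- (c) The class proportions are $\pi_a=(1+\varepsilon v_a)/K$, where $0\le\varepsilon\le1/4$ and $v$ is uniform on the unit ball of $\{v\in\mathbb R^K:\sum_av_a=0\}$. Given $\pi$, the labels $z_i$ are i.i.d. with law $\pi$.

We rescale so that $\sigma=1$, and set
$$s=d\tau^2,\qquad \nu=d/s^2 .$$
A cluster needs about $\nu$ members before its class composition matters as much as its noise. The *high-noise regime* is
$$d\ge n,\qquad s\ge L^4,\qquad \nu\to\infty,\qquad \nu=o(n/L^2).\tag{H}$$

### 2.2 Hartigan's Algorithm

For $D\subseteq[n]$, write $x_D=\sum_{j\in D}x_j$ and $\xi_D=\sum_{j\in D}\xi_j$. Adding a sample $i\notin D$ to a cluster $D$ of size $m$ increases the $k$-means loss by $\frac m{m+1}\|x_i-x_D/m\|^2$.

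A *visit* to $i$ removes it from its cluster and inserts it where this increase is smallest. Ties favor the current cluster, and a sample that is alone in its cluster is skipped. A *sweep* visits every sample once.

**Definition 2.2 (Incremental algorithm).** Start with one cluster and perform $K-1$ *stages*. In each stage, draw a fresh uniformly random order of the samples. Move the first sample that is not alone, the *seed*, into a new cluster. Then sweep in that order until a sweep makes no move.

### 2.3 Additional Notation

Define the matrix $W$ by
$$\langle x_i,x_j\rangle/s=\mathbf 1\{z_i=z_j\}+(d/s)\mathbf 1\{i=j\}+W_{ij}.$$
Split $W=W'+W''$, where $W''_{ij}=(\langle\xi_i,\xi_j\rangle-d\mathbf 1\{i=j\})/s$. Write $W(D,D')$ for the sum of the entries in $D\times D'$.

Let $z_i=a$, and let $D\not\ni i$ have size $m$ and class composition $p$, a probability vector. The increase in the loss equals $\|x_i\|^2-s\cdot\mathrm{gain}(i,D)$, where
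$$\mathrm{gain}(i,D)=\frac{m(2p_a-|p|^2)+1}{m+1}+\frac{2W(i,D)+W_{ii}-W(D,D)/m}{m+1}.\tag1$$
A visit therefore maximizes the gain. We call the first term the *noiseless gain*. The diagonal term $d/s$ has cancelled. This is the shift invariance of $k$-means (Roth et al., 2003), and it is the cancellation used by Lederman et al. (2026).

For a partition $\mathcal B$ of the set of classes $[K]$ into *blocks*, let $\mathcal P(\mathcal B)$ be the partition of the samples according to the block of their class.

## 3. Analytical Apparatus

We show that a stage started at $\mathcal P(\mathcal B)$ ends exactly at $\mathcal P(\mathcal B')$, where $\mathcal B'$ splits one block of $\mathcal B$ in two. After $K-1$ such stages, every block is a single class. The lemmas are proved in Appendices B and C.

Until Section 3.4 we assume (H) and work in one of two settings.

- In the *equal setting*, $\varepsilon=0$ and $\nu\le n^{\gamma_K}$.
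- In the *perturbed setting*, $\varepsilon=\varepsilon_n>0$ tends to zero as slowly as the argument requires. In particular, $\varepsilon\log\nu\to\infty$.

### 3.1 The State of a New Cluster

Fix $\mathcal B$ with largest block size $r\ge2$, and number the samples in visiting order. Let $J$ be the number of blocks of size $r$, and let $T$ be their union, the set of *top classes*. Put $g=1/r-1/|T|$. Then $g=0$ if $J=1$, and $1/(2K)\le g\le1/2$ otherwise. Let $\Pi$ be the orthogonal projection onto the vectors that are supported on $T$ and sum to zero. For a class $a$ in a block $B$, put
$$\bar p_a=\frac{\pi_a}{\sum_{b\in B}\pi_b},\qquad \Gamma_a=2\bar p_a-\sum_{b\in B}\bar p_b^2=\frac1{|B|}+O(\varepsilon).$$
Thus $\Gamma_a$ is essentially the noiseless gain of class $a$ in its old cluster.

Let $\mathcal C$ be the new cluster, $m$ its size and $p$ its composition. During the first sweep it can only grow, and we call each addition an *admission*. We track
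$$w=\frac m\nu,\qquad y=\frac{\|\xi_{\mathcal C}\|^2-md}{2m^{3/2}\sqrt d},\qquad \delta=\Pi\Big(\big(\langle\mu_a,x_{\mathcal C}\rangle/s\big)_a-m\bar p\Big).$$
The scalar $y$ measures the alignment of the noise vectors in $\mathcal C$. The vector $\delta$ measures the imbalance among the top classes.

**Parameters.** Let $\vartheta=\varepsilon$ if the setting is perturbed and $\mathcal B$ has several blocks, and $\vartheta=\nu^{-1/2}$ otherwise. Given a cap $A\to\infty$, define
$$w_1=A\log^2\tfrac1\vartheta,\quad m_1=\lceil\nu w_1\rceil,\quad i_1=m_1e^{A^2},\quad \varepsilon_1=\sqrt{\frac{i_1+L}n}+\sqrt{\frac{w_1L}{\min(s,n)}}.$$

- With one block, let $A$ grow so slowly that $A^2\le\log(1/\vartheta)$ and $A^2\varepsilon_1\to0$. This is possible by (H). Put $\varepsilon_2=\sqrt{L/n}$.
- With several blocks, let $A^2=C_0\log(1/\vartheta)$, where $C_0$ depends only on $K$ and is fixed after Lemma 3.3. Put $\varepsilon_2=\vartheta^2$. Take $\gamma_K$ so small, or $\varepsilon$ so slow, that $\varepsilon_1\le\vartheta^{10}$. In the perturbed setting, also require $\nu^{-1/2}\le\vartheta^2$.

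The error scale is $\eta=\eta_m=(1+\sqrt w)\varepsilon_2+(m\nu)^{-1/2}$. For every $c>0$,
$$\max_{m\le m_1}(A^2+\sqrt w)\eta_m\to0,\qquad \sum_{m\le m_1}A\eta_me^{-c\sqrt w}=o(\vartheta\nu).\tag2$$

**Conditioning and stopping.** The *past* at a visit consists of $\pi$, the centers, the class sizes, the noise sum of each block, and the labels and noise vectors of the samples already visited. It determines all current centroids.

Lemma 3.1 assigns a threshold $t_a$ to each class. We stop at the *horizon*: the first visit $i$ at which $m=m_1$, or $i>i_1$, or $|y|>A$, or $\min_at_a>A$. Lemmas 3.1–3.3 concern the stopped process, and their error terms are uniform along it.

**Lemma 3.1 (One admission).** *There are thresholds $t_1,\dots,t_K$ and a variable $X$ as in Fact A.3, with tail $F$, such that the $t_a$ and $F$ are determined by the past and the following hold.*

*(a) The thresholds satisfy*
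$$t_a=y+\tfrac{\sqrt w}2\big(\Gamma_a+|p|^2-2p_a\big)+\mathrm{err}.$$
*The error is $O(\eta)$ with several blocks, and $o(1+\sqrt w\,|p-\pi|)$ with one block.*

*(b) For $a\in T$, $t_a=\bar t-k\delta_a+O(\eta)$. Here $\bar t$ is the average threshold over $T$, and $k=(1+o(1))/\sqrt{m\nu}$ does not depend on $a$.*

*In (c)–(e), condition on the past and on the current sample $i$ being admitted.*

*(c) Its class has law $q$, where $q_a=\pi_aF(t_a)/\sum_b\pi_bF(t_b)+O(A\eta)$.*

*(d) The increment of $\delta$ is $\Pi(e_{z_i}-\bar p)+o(1)$ in mean square. Its mean is*
$$\Pi(q-\bar p)+O\big(A\eta+L^{-3}|\delta|/\sqrt{m\nu}\big).$$

*(e) The increment of $m^{3/2}y$ is $\sqrt m\,\tilde X$, where $\operatorname{Var}\tilde X=O(1)$ and*
$$\mathbb E\tilde X=\frac{\sum_a\pi_a\mathbb E[X;X>t_a]}{\sum_a\pi_aF(t_a)}+o(1).$$

*With probability $1-o(1)$, no sample moves between old clusters before the horizon, and the horizon is not caused by $i>i_1$.*

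Part (a) contains the mechanism. Classes in large blocks have small $\Gamma_a$, and hence low thresholds.

### 3.2 Growth of the New Cluster

Fix an arbitrarily small failure probability. We replace each tight random bound below by a constant, stopping the process if that constant is exceeded. Constants $C,c$ may depend on $K$ and on the failure probability, whereas $C_K,c_K$ depend only on $K$. Lemmas 3.2–3.5 hold outside an event whose probability is arbitrarily small for large $n$.

**Lemma 3.2 (The seed is forgotten).**

*(a) We have $y\ge-C$, and $y\ge-o(1)$ for $m\ge\sqrt\nu$. If $b\ge0$ and $\min_at_a\le y+b$ at all earlier admissions, then $y\le2b+C$.*

*(b) At most $C\nu$ members of $\mathcal C$ have a class outside $T$. If $a\in T$, $a'\notin T$ and $m\ge\sqrt\nu$, then $t_{a'}\ge t_a+c_K\sqrt w-O(\eta)$ and $q_{a'}\le Ce^{-c\sqrt w}+O(A\eta)$.*

*(c) For $a\in T$, with $0\le\mathcal E\le C(1+w)^{-3/2}$,*
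$$t_a=y+\frac{g\sqrt w}2+\frac{|\delta|^2/(2m)-\delta_a}{\sqrt{m\nu}}+\mathcal E+o\Big(1+\frac{|\delta|}{\sqrt{m\nu}}\Big).\tag3$$
*Moreover, $\min_at_a\le y+g\sqrt w/2+C$.*

By (a) and (c), $y\le g\sqrt w+C$ and $\min_at_a\le\frac32g\sqrt w+C$. So the cap $A$ is never reached if $J=1$. If $J\ge2$, it is not reached while $w\le A^2$.

The even mixture of the top classes is unstable. The imbalance changes the admission probabilities by a constant factor once it reaches the scale
$$\ell_m=\frac{\sqrt{m\nu}}{1+g\sqrt w}.$$
Let $y_\circ$ be the unique solution of $y=\frac23h(y)$.

**Lemma 3.3 (Symmetry breaking).** *There is a random vector $G$ with a density on the range of $\Pi$ such that the following holds. For every small fixed $\rho>0$, there is a stopping time $m_*$ with*
$$\delta_{m_*}/\ell_{m_*}=\rho\,\big(G_n+O(\rho)\big),\qquad G_n\Rightarrow G .$$
*Furthermore, $w_*=m_*/\nu$ tends to infinity, and $\sqrt{w_*}+gw_*\le C_K\log(1/\vartheta)$. If $J=1$, then $y_{m_*}=y_\circ+o(1)$.*

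We now choose $C_0$ so that $10w_*\le A^2$ when $J\ge2$. In all cases, $m_*=o(m_1)$.

**Lemma 3.4 (Capture).** *For every fixed $\iota>0$, the horizon is reached through $m=m_1$. At that time, $|p-u_S|\le\iota$ for a nonempty proper subset $S$ of a block $B$ of size $r$.*

### 3.3 Every Stage Splits One Block

Let $\mathcal B'$ be obtained from $\mathcal B$ by splitting $B$ into $S$ and $B\setminus S$.

**Lemma 3.5 (The rest of the first sweep).** *For every fixed $\alpha>0$, the partition after the first sweep differs from $\mathcal P(\mathcal B')$ in at most $2\alpha n$ samples.*

**Lemma 3.6 (Later sweeps).** *There is $\alpha=\alpha(K)>0$ such that, with probability $1-o(1)$, the following holds for all $\mathcal B'$. If at most $2\alpha n$ samples are misplaced among the clusters of $\mathcal P(\mathcal B')$, then a sweep in any order at least halves their number.*

**Corollary 3.7 (Main result: high noise).** *Consider Model 2.1 under (H). Let $\mathcal S$ be the event that the incremental algorithm returns the true partition, using at most $\log_2n+3$ sweeps per stage.*

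*(a) $\lim_{\varepsilon\downarrow0}\liminf_{n\to\infty}\mathbb P(\mathcal S)=1$.*

*(b) There is $\gamma_K>0$ such that $\mathbb P(\mathcal S)\to1$ if $\varepsilon=0$ and $\nu\le n^{\gamma_K}$.*

*Proof.* For each $\mathcal B$ with $j<K$ blocks, consider the stage started at $\mathcal P(\mathcal B)$ with the $j$-th random order. By Lemmas 3.4–3.6, with probability $1-o(1)$ it ends within the stated number of sweeps at some $\mathcal P(\mathcal B')$ with $j+1$ blocks. There are boundedly many $\mathcal B$, so this holds for all of them at once. No independence between stages is needed. Hence $\mathbb P(\mathcal S)\to1$ in both settings, which proves (b).

If (a) failed, there would be $c>0$ and $\varepsilon^{(j)}\downarrow0$ such that, for each $j$, the failure probability exceeds $c$ for infinitely many $n$. Choosing such values $n_j$ growing fast enough would contradict the result in the perturbed setting. ∎

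### 3.4 The Noise Is Necessary

**Theorem 3.8 (Main result: low noise).** *Consider Model 2.1 with $d\ge n$ and $\nu=o(1/L)$. The incremental algorithm returns the true partition with probability at most $K!/K^{K-1}+o(1)$. If $\varepsilon=0$, this probability converges to $K!/K^{K-1}$. If $K\ge3$, Hartigan's algorithm has incorrect fixed points with $K$ clusters, with probability $1-o(1)$.*

The proof is in Appendix C.3. The last assertion shows that the fixed-point theorem of Lederman et al. (2026) does not extend to $K\ge3$.

**Remark 3.9 (Irrelevant features help).** The proofs use the distribution of the centers only through their Gram matrix, in Fact A.1(a). Take data as in Theorem 3.8 with $\varepsilon=0$, and append independent standard normal coordinates until the dimension is $\lceil s^2L\rceil$. The proof of Corollary 3.7(b) then applies. The success probability rises from $K!/K^{K-1}+o(1)$ to $1-o(1)$.

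**Remark 3.10 (Lloyd's algorithm does not benefit).** Under (H), squared distances between samples are $(2+o(1))d$, while squared distances to the centroid of the initial cluster are $(1+o(1))d$. With Lloyd's update in Definition 2.2, every seed therefore stays alone.

## 4. Discussion and Conclusions

High-dimensional noise freezes Lloyd's algorithm, but it lets Hartigan's algorithm repair badly placed seeds. This gives a recovery guarantee close to that of the SDP for every fixed $K$.

Several limitations remain. The results are asymptotic, and they concern nearly orthogonal centers and nearly equal proportions. We do not close the $\sqrt{\log n}$ gap to the sharp threshold, or treat $1/L\lesssim\nu\lesssim1$. We also do not analyze initialization by a random partition into $K$ clusters.

For exactly equal proportions, our window is narrower. The reason is that several blocks can tie for the largest size. Admissions then become rare while the cluster waits for a fluctuation of relative size $\nu^{-1/2}$ to break the tie. A small fixed perturbation of the proportions breaks it much sooner. Whether later sweeps resolve exact ties throughout (H) is open.

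# Appendix

Appendix A gathers standard tools. Appendix B proves the lemmas on the growth of a new cluster. Appendix C treats the remainder of a stage and the low-noise regime.

## A. Standard Results

**Fact A.1 (Concentration).** If $d\ge n$, the following hold with probability $1-o(1)$, for all indices.

- (a) $|\langle\mu_a,\mu_b\rangle/s-\mathbf 1\{a=b\}|\le C\sqrt{L/n}$ and $|\langle\mu_a,\xi_i\rangle|\le C\sqrt{sL}$. Hence $|W'_{ij}|\le C\sqrt{L/\min(s,n)}$.
- (b) Class $a$ occurs $j\pi_a+O(\sqrt{nL})$ times among the last $j$ samples.
- (c) The restriction of $W''$ to the first $i$ samples has operator norm at most $C\sqrt{\nu(i+L)}$. Also $|W''_{ij}|\le C\sqrt{\nu L}$, and $|W''(i,D)|\le C\sqrt{\nu nL}$ when $D$ is a class.
- (d) If $Q$ is the set of samples of a block at positions $\ge i$, then $|\langle\mu_a,\xi_Q\rangle|\le C\sqrt{snL}$ and $\sum_{j<i}\langle\xi_Q,\xi_j\rangle^2\le Cnd(i+L)$.

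For the operator norm, the singular values of a $d\times i$ standard Gaussian matrix lie in $\sqrt d\pm(\sqrt i+x)$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). For (d), given the labels, $\xi_Q$ is independent of $\xi_1,\dots,\xi_{i-1}$. The rest follows from Gaussian, chi-squared and binomial tails with a union bound.

When we condition on the past, we use only consequences of Fact A.1 that are determined by the past, and we stop if one of them fails.

**Fact A.2 (Martingales).** Let $M_j$ be martingale differences with bounded conditional variances. Doob's inequality on dyadic intervals gives
$$\sup_j\frac{|\sum_{l\le j}M_l|}{N+j}=O_P(N^{-1/2}),\qquad \sup_{m\ge N}\frac{|\sum_{j<m}\sqrt j\,M_j|}{m^{3/2}}=O_P(N^{-1/2}).$$

Suppose the increments of a process have conditional mean $(f(\text{state})+o(1))/N$, with $f$ Lipschitz, and conditional second moment $O(N^{-2})$. By the inequalities of Doob and Gronwall, over $O(N)$ steps the process stays within $o_P(1)$ of the flow of $f$.

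A martingale array that satisfies Lindeberg's condition, and whose conditional covariances sum to a deterministic limit, is asymptotically Gaussian (Hall and Heyde, 1980, Corollary 3.1).

**Fact A.3 (Almost Gaussian tails).** Let $X=Z+\chi$, where $Z$ is standard normal and $\chi=\theta(Y-\mathbb EY)$, with $Y\sim\chi^2_{d-1}$ independent of $Z$ and $0<\theta\le(md)^{-1/2}$. Its tail $F$ satisfies:

- (a) $F\ge c\bar\Phi$, $\;0\le-F'(t)\le C(1+t_+)F(t)$, and $|F''|\le1$.
- (b) $F(t+x)\le Ce^{-cx}F(t)$ for $t\ge-1$ and $x\ge0$.
- (c) If $1+|t|=o(\sqrt m)$, then $F(t)\sim\bar\Phi(t)$, $F'(t)\sim-\phi(t)$ and $|F''(t)|\le C(1+|t|)\phi(t)$.

*Proof.* We have $F(t)=\mathbb E\bar\Phi(t-\chi)$ and $\mathbb P(\chi\ge0)\ge c$. The functions $h(t-\chi)$ and $\bar\Phi(t-\chi)$ are monotone in $\chi$ in opposite directions, so $-F'(t)\le F(t)\,\mathbb Eh(t-\chi)$. This gives (a).

The variable $X$ is log-concave and sub-exponential. Hence $F(t+x)/F(t)\le F(x-1)/F(-1)$, which gives (b).

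In (c), the ratios $\bar\Phi(t-\chi)/\bar\Phi(t)$ and $\phi(t-\chi)/\phi(t)$ tend to one in probability. Both are at most $e^{(1+|t|)|\chi|}$, which tends to one in mean square. ∎

## B. Proofs for the Growth of a New Cluster

### B.1 Proof of Lemma 3.1

**Step 1: The conditional law.** Given the past, $z_i=a$ with probability $\pi_a(1+O(\sqrt{L/n}))$. Let $Q$ be the set of samples at positions $\ge i$ in the block of $a$, so that $|Q|\asymp n$. The past reveals only the sum of their noise vectors. Thus, given also $z_i=a$,
$$x_i=\bar x_a+\beta\zeta,\qquad \bar x_a=\mu_a+\xi_Q/|Q|,\qquad \beta^2=1-1/|Q|,$$
with $\zeta\sim\mathcal N(0,I_d)$.

Let $D\ni i$ be the old cluster, $N=|D|$, and $\omega=\frac1{m+1}+\frac1{N-1}$. The sample prefers $\mathcal C$ to $D$ when the quantity
$$f=s\big[\mathrm{gain}(i,\mathcal C)-\mathrm{gain}(i,D\setminus i)\big]=\omega\|x_i\|^2+2\Big\langle x_i,\frac{x_{\mathcal C}}{m+1}-\frac{x_D}{N-1}\Big\rangle+\text{const}$$
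is positive. The constant depends only on the past and the block. Let $\bar f_a$ be the conditional mean of $f$, and put
$$b_a=\frac{x_{\mathcal C}}{m+1}-\frac{x_D}{N-1}+\omega\bar x_a,\qquad t_a=\frac{-\bar f_a}{2\beta\|b_a\|},\qquad\theta_a=\frac{\omega\beta}{2\|b_a\|}.$$
Then $f>0$ exactly when
$$X_a:=\langle\zeta,b_a\rangle/\|b_a\|+\theta_a(\|\zeta\|^2-d)>t_a .$$
By Fact A.1, $b_a$ differs from $\xi_{\mathcal C}/(m+1)$ by a vector of norm $O(\sqrt s+\sqrt{d/n})$. Therefore
$$(m+1)b_a=\xi_{\mathcal C}+O(\varepsilon_1\sqrt{md}),\qquad\|\xi_{\mathcal C}\|=(1+O(\varepsilon_1))\sqrt{md}.\tag4$$

**Step 2: Part (a).** We take conditional means in (1). Fact A.1(d) and Cauchy–Schwarz give
$$\mathbb EW''(i,\mathcal C)=\frac{\langle\xi_Q,\xi_{\mathcal C}\rangle}{s|Q|}=O(\varepsilon_1\sqrt{m\nu}).$$
Also $\mathbb EW''_{ii}=o(1)$ and $W''(\mathcal C,\mathcal C)=2ym\sqrt{m\nu}$. Bounding $W'$ entrywise, we obtain
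$$(m+1)\,\mathbb E\,\mathrm{gain}(i,\mathcal C)=m(2p_a-|p|^2)-2y\sqrt{m\nu}+O(1+\varepsilon_1\sqrt{m\nu}).$$

For the old cluster, $\mathbb EW''(i,D)=W''(Q,D)/|Q|$ and $W''(D,D)/N$ are both $O(\sqrt{n\nu})$. Its composition differs from $\bar p$ on its block by $O(\sqrt{L/n}+m/n)$. Hence
$$\mathbb E\,\mathrm{gain}(i,D\setminus i)=\Gamma_a+O(\varepsilon_1/\sqrt w+m/n).$$
With one block, the composition is $\pi-\frac m{n-m}(p-\pi)+O(\sqrt{L/n})$, so $m/n$ can be replaced by $|p-\pi|\,m/n$.

By (4), $2\beta(m+1)\|b_a\|/s=2\sqrt{m\nu}\,(1+O(\varepsilon_1))$. Dividing proves (a). Here we use $|y|\le A$ and, with one block, $\Gamma_a+|p|^2-2p_a=O(|p-\pi|)$. The cap on the thresholds is not used.

The same computation shows that the mean gain at any other old cluster is at most $-1/K+o(1)$, against at least $1/K-o(1)$ at $D$. The fluctuations of these gains have sub-exponential norm $O(s^{-1/2}+\sqrt{\nu/n})=o(1/L)$. By a union bound, no sample prefers another old cluster to its own. We may therefore analyze the process in which such moves are forbidden, so that admission means $X_a>t_a$.

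**Step 3: Part (b).** By Fact A.1(a),
$$\delta=m\Pi(p-\bar p)+O(\varepsilon_1\sqrt{m\nu}).\tag5$$
With several blocks, (b) follows from (a) and (5), since $\Gamma_a=2\bar p_a-1/r+O(\varepsilon^2)$ on $T$.

With one block, let $\bar x$ be the mean of all samples. Then $\langle\mu_a,\bar x\rangle/s=\pi_a+O(\varepsilon_2)$ and
$$b_a=\omega\big(x_{\mathcal C}-(m+1)\bar x+\bar x_a\big).\tag6$$
It follows that $\bar f_a=\text{const}+2\omega s\big(\delta_a+O(1+m\varepsilon_2)\big)$. The norms $\|b_a\|$ agree up to a factor $1+O((sm\nu)^{-1/2})$. By (a), $|t_a|\le C(A+\sqrt w)\le\sqrt s$. This proves (b).

**Step 4: Parts (c) and (e).** Let $X$ be the variable of Fact A.3 with $\theta=\theta_1$. We can realize $X_a$ as $Z+\theta_a(Z^2-1)+\theta_a(Y-\mathbb EY)$. The sub-exponential norm of $X_a-X$ is $O(\eta/\sqrt s)$ with one block, and $O(\varepsilon_1)=O(\eta\vartheta^8)$ with several. So $|X_a-X|\le\eta$, except with a probability smaller than every fixed power of $\eta e^{-A^2}$.

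Since $\min_at_a\le A$, Fact A.3(a,b) shows that shifting the thresholds by $\eta$ changes the admission law by $O(A\eta)$ in total variation. It changes the conditional mean of $X$ by $O(A^2\eta)=o(1)$. This proves (c). By Fact A.3(b), the admitted value $X_{z_i}$ has bounded second moment about $(\min_at_a)_+$.

The probability of admission is at least $c\bar\Phi(A+1)\gg e^{-A^2}$. So the expected number of visits before the horizon is $o(i_1)$. Also, conditioning on admission leaves a variable of sub-exponential norm $x$ with root mean square $O(A^2x)$.

By the definition of $y$,
$$\tilde X=\frac{2\langle\xi_i,\xi_{\mathcal C}\rangle+\|\xi_i\|^2-d}{2\sqrt{md}}.$$
By (4) and Fact A.1(c,d), $\tilde X-X_a$ has sub-exponential norm $O(\varepsilon_1)$. Since $A^2\varepsilon_1\to0$, part (e) follows.

**Step 5: Part (d).** The increment of $\delta$ is
$$\Pi(e_{z_i}-\bar p)+O(\sqrt{L/n})+\beta\,\Pi(\langle\mu_b,\zeta\rangle/s)_b .$$
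The last term has conditional root mean square $O(A^2/\sqrt s)=o(1)$. With several blocks this is $O(\eta)$, which suffices.

With one block, admission is invariant under orthogonal maps of $\zeta$ that fix $b_a$. Given the class and admission, the mean of $\zeta$ is therefore parallel to $b_a$. By (6), the last term has mean
$$O\big(A^2(|\delta|+1+m\varepsilon_2)/\sqrt{md}\big).$$
Now $\sqrt{md}=s\sqrt{m\nu}$ and $A^2/s\le L^{-3}$, which proves (d). ∎

From now on, the process is indexed by $m$. The conditioning for the step from $m$ to $m+1$ includes the time of that admission and the past at that time.

### B.2 Proof of Lemma 3.2

**(a)** By Lemma 3.1(e),
$$y_m=m^{-3/2}\Big(y_1+\sum_{j<m}\sqrt j\,\tilde X_j\Big),\tag7$$
and $y_1$ is tight. By Fact A.2, the martingale part is uniformly tight, and it is $o_P(1)$ for $m\ge\sqrt\nu$. The conditional mean of $\tilde X_j$ lies between $-o(1)$ and $(\min_at_a)_++C$. This gives the lower bounds.

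Since $m^{-3/2}\sum_{j<m}\sqrt j\le\frac23$, the running maximum $\bar y$ of $y_+$ satisfies $\bar y\le C+\frac23(\bar y+b)$. This gives the upper bound.

**(b)** We may assume that there are several blocks. Let $a\in T$ and $a'\notin T$. Then $\Gamma_{a'}-\Gamma_a\ge K^{-2}$. As long as $p_{a'}-p_a\le1/(4K^2)$, Lemma 3.1(a) gives
$$t_{a'}-t_a\ge\sqrt w/(4K^2)-O(\eta),$$
and hence $q_{a'}\le q_a+o(1)$.

For $m\le\sqrt\nu$, the last inequality holds without any condition, because all thresholds differ by $O(\nu^{-1/4}+\eta)$. Thus $m(p_{a'}-p_a)$ has drift at most $o(1)$ until the condition first fails after time $\sqrt\nu$. By Fact A.2, $p_{a'}-p_a\le o(1)$ from time $\sqrt\nu$ on, so the condition never fails.

Now take the $a\in T$ with the smallest $p_a$. Then $t_a\ge-1$, by part (a) and identity (8) below. Fact A.3(b) gives $q_{a'}\le Ce^{-c\sqrt w}+O(A\eta)$. These bounds sum to $O(\nu)$ over $m\le m_1$, and Markov's inequality completes the proof of (b).

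**(c)** For $a\in T$ we have the identity
$$1/r+|p|^2-2p_a=g+|p-u_T|^2-2(\Pi p)_a .\tag8$$
The difference $|p-u_T|^2-|\Pi p|^2$ is nonnegative, and by (b) it is at most $C\min(1,w^{-2})$. With several blocks, $\varepsilon\sqrt w=o(1)$, so (3) follows from Lemma 3.1(a) and (5). With one block, use instead
$$\Gamma_a+|p|^2-2p_a=|p-\pi|^2-2(p_a-\pi_a)+O(\varepsilon|p-\pi|).$$

Let $x=\Pi p$ with several blocks, and $x=p-\pi$ with one. Then
$$|x|^2=\langle p,x\rangle+o(|x|)\le\max_{a\in T}x_a+o(|x|),\qquad\max_{a\in T}x_a\ge|x|/K .$$
For the maximizing class, the third term of (3) is therefore at most $-c|\delta|/\sqrt{m\nu}+o(1)$. It absorbs the error term, which proves the bound on $\min_at_a$. ∎

### B.3 Proof of Lemma 3.3

**Step 1: Linearization.** Suppose that $|\delta|/\ell_m$ is at most a small constant. By Lemma 3.2, $|\bar t|\le C(1+g\sqrt w)$, and $\bar t\ge g\sqrt w/2-1$ for $m\ge\nu$. Put
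$$\bar q=\frac{F(\bar t)}{K\sum_b\pi_bF(t_b)},\qquad\kappa_m=-k\,\bar q\,\frac{F'(\bar t)}{F(\bar t)}.$$
Then $0\le\kappa_m\le C/\ell_m$. For $m\ge\nu$, every $F(t_b)$ is at most $3F(\bar t)$, so $\kappa_m\ge c_K/\ell_m$.

Expand $F$ around $\bar t$, using Lemma 3.1(b)–(d) and Fact A.3. The drift of $\delta$ is
$$\kappa_mM\delta+\varepsilon f_m+O\Big(\frac{|\delta|^2}{\ell_m^2}+A\eta+\frac{\varepsilon_3|\delta|}{\ell_m}\Big),\tag9$$
with the following values.

- With one block, $M=K(\operatorname{diag}\pi-\pi\pi^\top)$, $f_m=0$ and $\varepsilon_3=L^{-3}$.
- With several blocks, $M=\Pi$, $\varepsilon_3=L^{-3}+\varepsilon$, and
$$f_m=\bar q\,\Pi\bar v-(1/r-\bar q)\,\Pi(v-\bar v).$$

Here $\bar v_a$ is the average of $v$ over the block of $a$, and we used $\Pi\bar p=\varepsilon\,\Pi(v-\bar v)/r+O(\varepsilon^2)$.

**Step 2: Growth.** Let $\lambda=1+O(\varepsilon)$ be the top eigenvalue of $M$, and put $\Lambda_m=\prod_{j<m}(1+\lambda\kappa_j)$. Let $m_*$ be the first $m\ge\nu$ with $\vartheta\nu\Lambda_m\ge\rho\ell_m$.

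For $\nu\le m\le m_*$,
$$c_K\big(\sqrt w-1+g(w-1)\big)-o(1)\le\log\Lambda_m\le\log(\sqrt w/\vartheta).$$
This gives the upper bound on $w_*$, and also $\sum_{j<m_*}1/\ell_j\le C\log(1/\vartheta)$. Since $\Lambda_m$ is bounded for bounded $w$, we have $w_*\to\infty$.

Each step increases $\log\ell_j$ by at most $1/(2j)$, and $\ell_j/j\le\sqrt{\nu/j}$. Consequently,
$$\frac{\Lambda_j}{\ell_j}\le C\,\frac{\Lambda_m}{\ell_m}\exp\Big(-c\sum_{j\le l<m}\frac1{\ell_l}\Big)\qquad(\nu\le j\le m\le m_*).\tag{10}$$

Let $\delta^{\rm lin}$ start at zero and follow (9) without its error term, with the same coefficients and martingale increments as $\delta$. Solve this recursion in an eigenbasis of $M$, dividing each coordinate by its own growth factor. The reciprocals of each growth factor sum to $O(\nu)$. So the normalized martingale parts are $O_P(\sqrt\nu)$, and the normalized forcing is $O(\varepsilon\nu)$ when it is present. Thus $|\delta^{\rm lin}_m|\le C_1\vartheta\nu\Lambda_m$, with $C_1$ independent of $\rho$.

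Suppose that $|\delta_j|\le2C_1\vartheta\nu\Lambda_j$ for $j<m$. Then $|\delta_m-\delta_m^{\rm lin}|/\Lambda_m$ is at most $O(1)$ plus the sum of the errors in (9), each divided by $\Lambda_{j+1}$. These contribute as follows.

- The terms $A\eta$ contribute $o(\vartheta\nu)$, by (2).
- The terms with $\varepsilon_3$ contribute $O(\vartheta\nu\,\varepsilon_3\log(1/\vartheta))=o(\vartheta\nu)$.
- The quadratic terms with $j\le\nu$ contribute at most $C\sum_{j\le\nu}\min(j,\vartheta\nu)^2/(j\nu)=o(\vartheta\nu)$.
- The remaining quadratic terms contribute at most $C(\vartheta\nu)^2\sum_{\nu<j<m}\Lambda_j/\ell_j^2\le C\rho\vartheta\nu$, by (10).

For small $\rho$, the supposition therefore persists up to $m_*$. It implies $|\delta_j|/\ell_j=o(1)$ for $j\le\nu$ and $|\delta_j|/\ell_j\le C\rho$ afterward, as Step 1 requires. This proves the claimed expansion, with
$$G_n=\delta_{m_*}^{\rm lin}/(\vartheta\nu\Lambda_{m_*}).$$

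**Step 3: The coefficients have deterministic limits.** Condition on $v$. By Lemma 3.1 and Fact A.2, every subsequential limit of $(p,y)$, as a function of $w>0$, is bounded near zero and solves
$$w\,p_a'=\frac{\bar\Phi(t_a)}{\sum_b\bar\Phi(t_b)}-p_a,\qquad w\,y'=\frac{\sum_b\phi(t_b)}{\sum_b\bar\Phi(t_b)}-\frac32y .$$
Here $t_a=y+\frac{\sqrt w}2(1/|B|+|p|^2-2p_a)$ for $a\in B$.

As $w\to0$, the Jacobian of the right-hand side is $\operatorname{diag}(-I,\,h'(y)-\frac32)+O(\sqrt w)$. So for small $w$, two bounded solutions approach each other at a fixed exponential rate in the time $\log w$. Both extend to $\log w=-\infty$, and hence they coincide.

The limit is therefore unique and independent of $v$. It follows that $\bar q$ and $\Lambda_m$ converge to deterministic positive functions $\bar q(w)$ and $\Lambda(w)$. With several blocks, $\bar q(w)<1/r$, because every class has positive admission probability.

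**Step 4: The limit has a density.** By Step 2, the steps with very small or very large $w$ contribute arbitrarily little to $G_n$. There are three cases.

*Equal setting.* The increments have conditional covariance $\bar q\,\Pi+o(1)$, and they are bounded up to an $o(1)$ error in mean square. By the martingale central limit theorem, $G$ is Gaussian with covariance $\big(\int_0^\infty\bar q\,\Lambda^{-2}\,dw\big)\Pi$.

*Perturbed setting, several blocks.* The martingale part is negligible, since $\sqrt\nu=o(\varepsilon\nu)$. Hence
$$G=\Big(\int_0^\infty\frac{\bar q}\Lambda\,dw\Big)\Pi\bar v-\Big(\int_0^\infty\frac{1/r-\bar q}\Lambda\,dw\Big)\Pi(v-\bar v).$$
Both integrals are positive, and the two vectors are the between-block and within-block components of $\Pi v$. So $G$ is an invertible linear image of $\Pi v$, which has a density.

*Perturbed setting, one block.* On the vectors of sum zero, $M=I+\varepsilon\,\Pi\operatorname{diag}(v)\Pi+O(\varepsilon^2)$. The $v_a$ are almost surely distinct. An eigenvector of $\Pi\operatorname{diag}(v)\Pi$ in this space, with eigenvalue $\lambda'$, is then a multiple of $x=(1/(v_a-\lambda'))_a$. In particular, the eigenvalues are simple.

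Since $\sum_{j<m_*}\kappa_j\asymp\log\nu$ and $\varepsilon\log\nu\to\infty$, only the top eigenvector contributes to the limit. By the central limit theorem, $G=Z'x/|x|$, where $x$ corresponds to the top eigenvalue and $Z'$ is a nondegenerate centered Gaussian independent of $v$.

Finally, $v=\Pi(1/x_a)_a$ is a smooth function of $x$, between spaces of equal dimension. Smooth maps send null sets to null sets, so $x$ has a density. Hence so does $G$.

**Step 5: The value of $y$ when $J=1$.** Here $y$ is bounded. For $j\asymp m_*$, Lemmas 3.1(e) and 3.2 give
$$\mathbb E\tilde X_j=h(y_j)+O(|\delta_j|/\ell_j)+o(1).$$
By (10), the middle terms sum to $O(\ell_{m_*})=o(m_*)$.

Let $H(x)=\sup_{xm_*\le m\le m_*}|y_m-y_\circ|$. Since $h$ is 1-Lipschitz, (7) gives, for fixed $x,x'\in(0,1]$,
$$H(x)\le\tfrac23H(xx')+Cx'^{3/2}+o(1).$$
Iterating a large fixed number of times with $x'$ small shows that $H(1)=o(1)$. ∎

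### B.4 Proof of Lemma 3.4

Write $\ell=\ell_{m_*}$. We may assume that $\iota$ is small in terms of $K$, and it suffices to prove $|p-u_S|\le C_K\iota$.

**Case $J=1$, Step 1: The limiting flow.** Here $\nu\ll\ell\ll m_*$. Put $\psi=\delta/\ell$. During $O(\ell)$ further admissions, $y$ stays at $y_\circ+o(1)$, and (3) gives $t_a=y_\circ-\psi_a+o(1)$ on $T$. The other classes have $q_a=o(1)$. By Fact A.2, $\psi$ follows the flow $\varphi_t$ of
$$\psi'=\Pi\big(\Phi(\psi_a-y_\circ)\big)_{a\in T},$$
up to a time change. Its factor $\sum_{a\in T}\Phi(\psi_a-y_\circ)$ lies in $[\Phi(-y_\circ),K]$.

Fix a large $R$. Let $\mathcal N$ be the set of points whose forward orbit never enters $\{\min_{a\in T}|\psi_a|>R\}$. This set is closed and forward invariant. The divergence of the vector field is $(1-1/r)\sum_{a\in T}\phi(\psi_a-y_\circ)$, which is bounded below by a positive constant on $\mathcal N$.

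By Liouville's formula, the flow expands the volume of any bounded part of $\mathcal N$ exponentially. The speed is bounded, so the image stays in a ball of radius $O(1+t)$. Therefore $\mathcal N$ has measure zero.

**Step 2: The process avoids $\mathcal N$.** The Jacobian of the vector field at the origin is $\phi(y_\circ)I$. Fix a small $\rho_0$, and define $t$ by $e^{\phi(y_\circ)t}=\rho_0/\rho$. On a fixed ball containing $G_n$, the map $x\mapsto\varphi_t(\rho x)$ has derivative $\rho_0(I+O(\rho_0))$, by Gronwall's inequality. It is thus bi-Lipschitz, uniformly in $\rho\le\rho_0$.

This map sends the points within $C\rho$ of $\rho^{-1}\mathcal N$ into an $O(\rho)$-neighborhood of a fixed compact part of $\mathcal N$. So the volume of this closed set of points tends to zero with $\rho$.

Since $G$ has a density, we can fix $\rho$ so small that, with probability close to one, $\delta_{m_*}/\ell$ lies in a fixed compact set disjoint from $\mathcal N$. The flow enters $\{\min_{a\in T}|\psi_a|>R\}$ from that set in bounded time. Hence at some time $m'=m_*+O(\ell)$, we have $|\delta|=O(\ell)$ and $|\delta_a|>R\ell$ for all $a\in T$.

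**Step 3: The signs persist.** Let $S=\{a\in T:\delta_a>0\}$ at time $m'$. It is a nonempty proper subset of $T$, because $\delta$ sums to zero. Put $\bar u=u_S-u_T$. Then $\bar u_a=|\bar u|^2\ge K^{-2}$ on $S$, and $\bar u_a=-1/r$ on $T\setminus S$. We claim that, up to the horizon,
$$|\delta_{m'+j}-\delta_{m'}-j\bar u|\le\iota(\ell+j).\tag{11}$$

While (11) holds, $|\delta|^2/m\le j(|\bar u|+\iota)^2+o(\ell+j)$. So $\delta_a-|\delta|^2/(2m)$ is at least $c_K(R\ell+j)$ on $S$, and at most $-c_K(R\ell+j)$ on $T\setminus S$. Also $\sqrt{m\nu}\le2\ell+o(\ell+j)$.

By (3), $t_a\le C-c_KR$ on $S$, and $t_a\ge c_KR-C$ on $T\setminus S$. Here $C$ does not depend on $R$. For large $R$, the drift of $\delta$ is therefore within $\iota/2$ of $\bar u$, and Fact A.2 shows that (11) persists. At time $m_1\gg m'$, it gives $p=u_S+O(\iota)$.

**Case $J\ge2$.** Here $\ell\asymp\nu$. The vector $G$ almost surely has a unique largest coordinate. So for small $\rho$ and $c_0$, with probability close to one, some $a\in T$ has leads $\delta_a-\delta_b\ge c_0\nu$ at time $m_*$ over all $b\in T\setminus\{a\}$.

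Run the process until a lead drops below $c_0\nu/2$, or until the classes in $T\setminus\{a\}$ have received $\nu\sqrt{w_*}$ further admissions. By (5), $\delta=m\Pi p+o(\nu)$. Thus $\delta_b\le C\nu\sqrt{w_*}$ during this period, and (3) gives $t_b\ge g\sqrt w/3$.

Using $h(t)\ge t_+$, Lemma 3.1(b) and $\delta_a-\delta_b\le2m$, we obtain
$$\log\frac{\bar\Phi(t_a)}{\bar\Phi(t_b)}\ge\frac{t_b}2\min(t_b-t_a,\,t_b)\ge\frac{c(\delta_a-\delta_b)}\nu .$$
Therefore
$$q_b\le(1+o(1))\,q_a\,e^{-c(\delta_a-\delta_b)/\nu}+O(A\eta).$$
In particular $q_a\ge1/(2K)$, and every lead has drift at least $2c'$ for some constant $c'>0$. By Fact A.2, after $j$ further admissions every lead exceeds $c_0\nu/2+c'j$.

The probabilities $q_b$ then sum to $O(\nu)=o(\nu\sqrt{w_*})$. With probability $1-o(1)$, neither stopping rule is triggered. Together with Lemma 3.2(b), this gives
$$p_a\ge1-m_*/m-o(1).$$

It remains to check the cap. For $m\ge10m_*$, we have $\Gamma_a+|p|^2-2p_a<0$, so $t_a\le y+o(1)$. For smaller $m$, we have $w\le A^2$. Lemma 3.2(a) thus applies throughout with $b=A/4+C$, and the cap is never reached. At time $m_1$, $p=e_a+o(1)$, and we take $S=\{a\}$. ∎

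## C. Proofs for the Rest of a Stage and for Low Noise

### C.1 Proof of Lemma 3.5

Take $\iota$ small in terms of $K$. At the horizon, $o(n)$ samples have been visited and $|p-u_S|\le\iota$. Also $W(\mathcal C,\mathcal C)=o(m_1^2)$, since $|y|\le A=o(\sqrt{w_1})$. We follow the sweep up to position $(1-\alpha)n$.

**The noise in one decision.** The conditional law from Appendix B.1 still applies, with $|Q|\ge c_K\alpha n$. For any current cluster $D$, the conditional mean of $W''(i,D)$ is $W''(Q,D)/|Q|$, and its standard deviation is at most $\|\xi_D\|/s$. Both are $O(\sqrt{\nu|D|})$ by Fact A.1(c). The root mean square of $W''_{ii}$ is $O(\sqrt\nu)$.

So whenever $|D|\gg\nu$, both $W(i,D)/|D|$ and $W_{ii}/|D|$ are $o(1)$ in conditional mean square. If $|D|\asymp n$, then also $W(D,D)=o(|D|^2)$.

**Induction.** Call a visit *wrong* if it does not place the sample according to $\mathcal P(\mathcal B')$. Suppose that, after $j$ further visits:

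- at most $\iota(m_1+j)$ of them were wrong;
- each class has appeared $j/K\pm\iota(m_1+j)$ times among them;
- $|W(\mathcal C,\mathcal C)|\le\iota(m_1+j)^2$.

Then $m\asymp m_1+j$, every old cluster has size of order $n$, and $p=u_S+O(\iota)$. Up to $O(\iota)$, the old cluster of $B$ gives one common weight, at most $1/r$, to the classes of $S$. It gives another common weight, at least $1/r$, to those of $B\setminus S$. Up to $O(\iota)$, the noiseless gains are therefore as follows.

| Class | New cluster | Own old cluster | Other old clusters |
|---|---|---|---|
| in $S$ | $\ge1/(r-1)$ | $\le1/r$ | $\le0$ |
| not in $S$ | $\le0$ | $\ge1/K$ | $\le0$ |

The correct choice wins by at least $K^{-2}-O(\iota)$. By (1) and Chebyshev's inequality, the next visit is wrong with conditional probability $o(1)$. Each class has conditional probability $1/K+o(1)$. The visit changes $W(\mathcal C,\mathcal C)$ by at most $|2W(i,\mathcal C)+W_{ii}|$, which is $o(m_1+j)$ in mean square.

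By Fact A.2, the three conditions persist, and only $o(n)$ visits are wrong. The last $\alpha n$ visits misplace at most $\alpha n$ more samples. ∎

### C.2 Proof of Lemma 3.6

By Fact A.1 and (H), $\|W\|=o(n/L)$. For any order, the strictly lower triangular part $W^-$ is a sum of $\lceil\log_2n\rceil$ matrices, one for each dyadic scale. Each consists of submatrices of $W$ with disjoint rows and columns, so it has norm at most $\|W\|$. Hence both $W^-$ and $W^+=W-W^-$ have norm $o(n)$.

Let $D_b^*$ be the clusters of $\mathcal P(\mathcal B')$, and let $D_b$ be the current clusters. Choose $\alpha$ so that, whenever at most $4\alpha n$ samples are misplaced, the correct cluster of each sample wins by at least $1/K$ in noiseless gain.

By Fact A.1, the quantities $W(i,D_b^*)$, $W_{ii}$ and $W(D_b,D_b)/n$ are all $o(n)$. So by (1), a sample $i$ can be misplaced after its visit only if
$$\sum_b|W(i,D_b)-W(i,D_b^*)|\ge c_Kn.\tag{12}$$

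Let $E$ be the set of samples misplaced before the sweep. Consider an initial segment of the sweep during which at most $4\alpha n$ samples are misplaced before each visit. Let $E'$ be the set of samples in this segment that are misplaced after their visit.

For $i$ in the segment, the difference in (12) equals $(W^-f_b'+W^+f_b)_i$. Here $f_b'$ and $f_b$ do not depend on $i$, have entries in $\{0,\pm1\}$, and are supported on $E'$ and $E$ respectively. Squaring (12) and summing over $E'$ gives
$$c_K^2n^2|E'|\le o(n^2)\,(|E'|+|E|).$$
Thus $|E'|\le|E|/2$, and at most $3\alpha n$ samples are misplaced at the end of the segment. By induction, the segment can be taken to be the whole sweep. ∎

### C.3 Proof of Theorem 3.8

Here $s\ge\sqrt n$ for large $n$, and Fact A.1 gives $\max_{i,j}|W_{ij}|=o(1)$. By (1), every gain, for every sample and every set, is within $o(1)$ of its noiseless value.

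**An invariant.** We claim that every cluster other than the initial one always contains only samples of the class of its seed. Suppose this holds, and consider a visit to a sample of class $a$ that is not alone. Its noiseless gain at a cluster consisting of one other class is at most zero.

If another sample of class $a$ lies in a non-initial cluster, that cluster offers noiseless gain one. Otherwise, the initial cluster contains all other samples of class $a$. Since $\varepsilon\le1/4$, its composition satisfies $p_a\ge(\frac35-o(1))\max_bp_b$. It therefore offers a gain of at least
$$2p_a-\max_bp_b-o(1)\ge\frac1{5K}-o(1).$$
In neither case does the sample join a non-initial cluster of another class. This proves the claim.

**The upper bound.** By the invariant, success requires the $K-1$ seeds to have distinct classes. Up to $o(1)$ in total variation, their classes are i.i.d. with law $\pi$. By Maclaurin's inequality, such draws are distinct with probability
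$$(K-1)!\sum_a\prod_{b\ne a}\pi_b\le\frac{K!}{K^{K-1}} .$$
If $K\ge3$, any run with two seeds of the same class ends at an incorrect fixed point, so such fixed points exist.

**The limit for $\varepsilon=0$.** Suppose that the seeds have distinct classes. Assume inductively that each earlier stage removed exactly the class of its seed from the initial cluster.

Samples of the current seed's class have noiseless gain one at the new cluster, and at most $\frac12+o(1)$ at the initial cluster. So they all move. Samples of previously removed classes have noiseless gain one where they are, and at most zero elsewhere. The remaining samples stay in the initial cluster, by the invariant.

The stage therefore removes exactly one more class. After $K-1$ stages, the partition is correct. ∎
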